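# Beyond Spectral Radius One, No Borel Condition Characterizes the Convergence of Totally Asynchronous Iterative Waterfilling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scutari, Palomar and Barbarossa proved that iterative waterfilling on the Gaussian frequency-selective interference channel converges under every totally asynchronous schedule if a matrix of cross gains has spectral radius $\rho<1$. This paper asks how far that sufficient condition can be pushed toward an exact one. For $\rho\le1$ we give an exact and decidable condition, and show that the simultaneous schedule is the worst case. The main result is that both facts fail just beyond this boundary. For every $\varepsilon>0$ we construct a channel with five carriers, no spectral masks, $\rho\le1+\varepsilon$, and a number of users depending on $\varepsilon$, in which one noise level ranges over an interval. At every such level the Nash equilibrium is unique, and the algorithm converges to it under every schedule that is computable or has computably bounded delays and update gaps. Yet the set of levels at which it converges under all totally asynchronous schedules is not Borel, and its rational points form a $\Pi^1_1$-complete set. This remains true if the users start from the uniform power allocation and never use an outdated measurement.

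## 1 Introduction and Motivation

We consider links that share a set of Gaussian subchannels and treat each other's signals as noise. When each link maximizes its own rate, the result is a noncooperative game whose best responses are waterfilling solutions. The Iterative WaterFilling Algorithm (IWFA) seeks a Nash Equilibrium (NE) by repeating these responses.

The sequential IWFA is due to Yu, Ginis and Cioffi [2]. Weaker convergence conditions and other updating rules followed in [3]–[5]. Scutari, Palomar and Barbarossa [1] treated all *totally asynchronous* schedules, in which users may update at unrelated speeds and from outdated measurements. They proved convergence to a unique NE whenever a matrix $\mathbf S^{\max}$ of worst-case cross gains satisfies $\rho(\mathbf S^{\max})<1$. Conditions of this type were later extended to wider classes of games [6], [7], and examples of divergence are given in [8].

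These conditions are only sufficient. For linear iterations with scalar components, by contrast, Chazan and Miranker [9] found a spectral condition that is also necessary, and when it fails, bounded delays are enough to prevent convergence. One may hope that waterfilling, which is piecewise affine, also has an exact condition and a simple worst schedule.

We show that this hope is justified up to the boundary of the region found in [1], and fails arbitrarily close to it. If $\rho(\mathbf S^{\max})\le1$, the simultaneous schedule decides the behavior of all the others. If $\rho(\mathbf S^{\max})\le1+\varepsilon$ is allowed, with five carriers and sufficiently many users, even all computable and all bounded-delay schedules together do not decide it. Moreover, the convergence region is then not a Borel set. This excludes every exact criterion built from continuous functions by countably many limits, comparisons and logical operations, whether or not it can be evaluated by an algorithm.

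The closest earlier results concern other systems. Blondel, Bournez, Koiran and Tsitsiklis [11] proved that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps in dimension three. Related hardness results hold for neural controllers [12], learning in games [13], and finite asynchronous systems [14]. Undecidability alone is compatible with an exact formula involving a limit, so it does not give our conclusion. Iterations that tolerate bounded delays but fail under explicit growing delays appear in [10, Ch. 7].

Our construction borrows four ideas. That a fair scheduler can choose an arbitrary integer, which makes termination $\Pi^1_1$-complete, comes from the theory of nondeterministic programs [15], [16]. Storing stacks in real numbers goes back to [17], [18]. Our use of a third coordinate to dispose of invalid points is in the spirit of [11]. Computing maxima and minima in one spare coordinate follows Hanin and Sellke [19].

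Section 2 fixes the model. Section 3 states and discusses the main theorem. Section 4 gives the exact condition in two special cases, and Section 5 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

### 2.1 System model

There are $Q$ users and $N$ carriers. We use the model of [1], written in terms of the normalized cross gains and noise levels
$$h_{qr}(k)=\frac{|H_{qr}(k)|^2}{|H_{qq}(k)|^2}\ge0,\qquad \nu_q(k)=\frac{\sigma_q^2(k)}{|H_{qq}(k)|^2}>0 .$$
User $q$ chooses a power allocation in
$$\mathscr P_q=\Big\{\mathbf p_q\in\mathbb R^N:\ \sum_k p_q(k)=N,\ \ 0\le p_q(k)\le p_q^{\max}(k)\Big\}.$$
Without spectral masks, $p_q^{\max}(k)=+\infty$. The *uniform* allocation is $\mathbf p_q=\mathbf 1$ for all $q$. The rate of user $q$ is maximized by
$$[\mathsf{WF}_q(\mathbf p_{-q})]_k=\Big[\mu_q-\nu_q(k)-\sum_{r\ne q}h_{qr}(k)p_r(k)\Big]_0^{p_q^{\max}(k)},\tag{1}$$
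where $[\cdot]_a^b$ clips to $[a,b]$ and $\mu_q$ enforces the power budget. Equivalently, $\mathsf{WF}_q$ is the Euclidean projection onto $\mathscr P_q$ of the negated noise-plus-interference vector [4]. The Nash equilibria are the fixed points of the continuous map $\mathsf{WF}=(\mathsf{WF}_q)_q$, and Brouwer's theorem provides at least one.

Let $\mathcal D_q$ be any set containing all carriers that user $q$ uses in some response (1). The set of all carriers is always allowed. Put $[\mathbf S^{\max}]_{qr}=\max_{k\in\mathcal D_q\cap\mathcal D_r}h_{qr}(k)$ for $r\ne q$, with zero on the diagonal and for an empty maximum. The condition of [1] is
$$\rho(\mathbf S^{\max})<1.\tag{C1}$$

### 2.2 Formulation of the convergence problem

A *schedule* gives each user an infinite set $\mathcal T_q\subseteq\mathbb N$ of update times. It also gives measurement times $0\le\tau^q_r(n)\le n$ that tend to infinity along $\mathcal T_q$. These are assumptions A1–A3 of [1]. The asynchronous IWFA is
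$$\mathbf p_q^{(n+1)}=\begin{cases}\mathsf{WF}_q\big((\mathbf p_r^{(\tau_r^q(n))})_{r\ne q}\big),&n\in\mathcal T_q,\\ \mathbf p_q^{(n)},&\text{otherwise.}\end{cases}\tag{2}$$
By continuity, if (2) converges, its limit is a NE.

**Definition 1.** A game is *asynchronously convergent* if it has a unique NE and (2) converges to it from every feasible initial allocation under every schedule.

Theorem 1 of [1] says that (C1) implies this property. To single out the schedules that could arise in an implementation, we measure how quickly information is renewed.

**Definition 2.** A nondecreasing function $B:\mathbb N\to\mathbb N$ is a *modulus* of a schedule if, for all $n$ and all $q\ne r$, the set $\mathcal T_q$ meets $[n,B(n)]$, and $\tau_r^q(n')\ge n$ for every $n'\in\mathcal T_q$ with $n'\ge B(n)$. A schedule is *tame* if it has a modulus that is computable with an oracle for the halting problem.

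Every schedule has a modulus. If delays and update gaps are bounded, one can take $B(n)=n+D$, so the sequential and simultaneous schedules are tame. Any other computable bound is allowed too, however adversarially the schedule behaves within it. Finally, every computable schedule is tame, because the oracle can test whether a candidate value of $B(n)$ is ever violated.

## 3 Limits of Convergence Conditions

A set of integers is $\Pi^1_1$ if it is defined by a statement of the form "for every infinite sequence of integers, a given arithmetical property holds." It is *$\Pi^1_1$-complete* if, in addition, every such set reduces to it computably. Neither a complete set nor its complement can be enumerated by an algorithm.

**Theorem 1.** *For every $\varepsilon>0$ there are an integer $Q$, a set $\mathcal F\subset[0,1]$, and games $\mathscr G_s$, $s\in[0,1]$, with $Q$ users, five carriers and no spectral masks, as follows. The cross gains are rational constants and $\rho(\mathbf S^{\max})\le1+\varepsilon$. One noise level is a nonconstant affine function of $s$ with rational coefficients, and the others are rational constants. Moreover:*

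*(i) For every $s$, the game $\mathscr G_s$ has a unique NE, and (2) converges to it from every feasible initial allocation under every tame schedule.*

*(ii) If $s\notin\mathcal F$, then $\mathscr G_s$ is asynchronously convergent.*

*(iii) If $s\in\mathcal F$, there is a schedule under which (2) fails to converge from every feasible initial allocation in a neighborhood of the uniform one. In this schedule one user updates at a time and $\tau_r^q(n)=n$.*

*(iv) The set $\mathcal F$ is not Borel, and the set of rational numbers in $[0,1]\setminus\mathcal F$ is $\Pi^1_1$-complete.*

**Proof.** All but two of the users form a directed ring. One trip around the ring executes one step of a machine that searches for an infinite branch in a tree described by $s$. The remaining two users form a geometrically decaying clock. By running the clock faster than the ring, the schedule can pass arbitrarily large integers to the machine. The oscillation persists only if these integers bound an infinite branch, and a tame schedule cannot make them large enough. The complete argument is in Appendix A. ∎

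**Corollary 1.** *Fix $\varepsilon>0$ and the corresponding $Q$, and consider the games with $Q$ users, five carriers, no masks and $\rho(\mathbf S^{\max})\le1+\varepsilon$.*

*(a) No Borel condition on the gains and noise levels is necessary and sufficient for asynchronous convergence.*

*(b) Among the games with rational data, neither the asynchronously convergent ones nor the others can be enumerated by an algorithm.*

*(c) Some game with rational data converges under all tame schedules but is not asynchronously convergent.*

Indeed, (a) and (b) follow by restricting to the family $\mathscr G_s$. For (c), part (iv) forces $\mathcal F$ to contain a rational number.

**Remark 1 – Conditions that are excluded.** Inequalities on norms, spectral radii and joint spectral radii define Borel sets. So does the feasibility of a linear matrix inequality or of a sum-of-squares program, and so does any countable hierarchy of such tests. A sufficient condition of this kind misses uncountably many convergent games $\mathscr G_s$, since adding countably many points to a Borel set leaves it Borel.

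**Remark 2 – Role of total asynchrony.** For a fixed schedule and initial allocation, each iterate is continuous in the gains and noise levels, so the convergence region is Borel. In Theorem 1 the initial allocation may be fixed to be uniform, and the sequential and simultaneous algorithms always converge. The complexity of $\mathcal F$ therefore comes entirely from the freedom that A1–A3 leave to the schedule.

**Remark 3 – Scope of the example.** The number of users is large, the gains are tuned exactly, and $\mathcal F$ has Lebesgue measure zero. The theorem limits exact conditions. It does not exclude better sufficient conditions, or results that hold almost surely in a fading model. We make no claim about the smoothed algorithm of [1].

## 4 Two Special Cases: Spectral Radius at Most One and Two Carriers

The next theorem shows that Theorem 1 is false for $\varepsilon=0$, and also false with two carriers. Spectral masks are allowed.

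**Theorem 2.** *Suppose that $\rho(\mathbf S^{\max})\le1$ or that $N=2$. Then the following are equivalent.*

*(a) The game is asynchronously convergent.*

*(b) The simultaneous IWFA converges to the same point from all feasible initial allocations.*

*(c) The map $\mathsf{WF}\circ\mathsf{WF}$ has exactly one fixed point.*

**Proof.** See Appendix B. The case $N=2$ uses the usual argument for monotone iterations (cf. [10, Ch. 6]). ∎

**Remark 4 – Comparison with (C1).** By the Tarski–Seidenberg theorem, condition (c) is semialgebraic in the data and decidable for rational data. It holds automatically under (C1). On the boundary both outcomes occur. Take two users, two carriers, flat noise, no masks and $\mathcal D_q=\{1,2\}$. If $h_{12}=h_{21}=(1,0)$, the responses have slope $-1/2$ and (c) holds. If $h_{12}=h_{21}=(1,1)$, there is a continuum of equilibria. In both cases $\rho(\mathbf S^{\max})=1$.

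## 5 Conclusion

The value $\rho(\mathbf S^{\max})=1$ is the largest bound under which convergence of the totally asynchronous IWFA has an exact Borel description for all numbers of users and carriers. Up to that value, the only obstructions are a second equilibrium and a cycle of period two. Arbitrarily close above it, five carriers allow a non-Borel convergence region, with failures that no computable or bounded-delay schedule reveals. We leave open whether this can happen with three or four carriers.

# Appendix

## A Proof of Theorem 1

We define $\mathcal F$, build a machine for it, encode the machine in a piecewise affine map, and realize that map by waterfilling. Four final steps then prove the theorem. We may assume $\varepsilon<1$.

**Facts from logic.** Write $\beta|n$ for the first $n$ terms of a sequence. A function is *arithmetical* if it is computable from a finite iterate of the halting problem. We use the following classical results [20, Ch. 16], [21].

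- **L1** (Kleene's normal form). For every $\Pi^1_1$ set $W\subseteq\{0,1\}^{\mathbb N}$ there is a primitive recursive predicate $P$ such that $\omega\notin W$ if and only if some $\beta\in\mathbb N^{\mathbb N}$ satisfies $P(\omega|n,\beta|n)$ for all $n$.
- **L2.** The set of binary sequences that code well-founded trees on $\mathbb N$ is $\Pi^1_1$ and not Borel. There is a $\Pi^1_1$-complete set $\mathcal O\subseteq\mathbb N$.
- **L3** (Kleene). There is a primitive recursive predicate $P_0$ such that "$P_0(\gamma|n)$ for all $n$" holds for some $\gamma\in\mathbb N^{\mathbb N}$, but for no arithmetical $\gamma$.

Let $W$ consist of the sequences $0\omega'$ with $\omega'$ coding a well-founded tree, together with the sequences $1^{e+1}000\cdots$ with $e\in\mathcal O$. This set is $\Pi^1_1$ and not Borel. Let $P$ be given by L1, and define
$$s(\omega)=\sum_{i\ge1}2\omega_i3^{-i},\qquad \mathcal F=\{s(\omega):\omega\notin W\}.\tag{3}$$

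For a binary word $w$ and an integer sequence $b$, both of length $n$, let $\mathrm{Test}(w,b)$ be the following statement: there are sequences $\beta,\gamma\le b$ (termwise) such that $P(w|i,\beta|i)$ and $P_0(\gamma|i)$ hold for all $i\le n$. This predicate is primitive recursive and passes to prefixes. Call $g\in\mathbb N^{\mathbb N}$ a *witness* for $\omega$ if $\mathrm{Test}(\omega|n,g|n)$ holds for all $n$.

**Lemma 1.** *A sequence $\omega$ has a witness if and only if $\omega\notin W$. Any sequence termwise above a witness is a witness. No witness is bounded by an arithmetical function.*

**Proof.** By König's lemma, $g$ is a witness exactly when it bounds both an infinite $\beta$ as in L1 and an infinite $\gamma$ as in L3. This gives the first two claims. Suppose a witness is bounded by an arithmetical $f$. The finite sequences below $f$ all of whose prefixes satisfy $P_0$ then form an infinite, finitely branching tree. Its leftmost infinite branch is computable from the halting problem relative to $f$, which contradicts L3. ∎

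**A two-stack machine.** A *stack* is a number $x\in[0,1]$. Its top symbol is $0$ if $x\le1/3$, is $1$ if $x\ge2/3$, and is undefined otherwise. Popping the symbol $a$ gives $3x-2a$, and pushing $a$ gives $a\cdot x:=(x+2a)/3$. The notation extends to words, with the leftmost symbol on top.

A *machine* has two stacks, I and II, and states $1,\dots,m$. Each state reads a designated stack. A rule for state $i$ and symbol $a$ pops $a$, pushes fixed words on the two stacks, and selects the next state. The machine halts if no rule applies. We impose one restriction:
$$\text{a rule for the symbol }0\text{ pushes only zeros.}\tag{4}$$

There are two special states, *load* and *guess*. Both read stack II and have a rule only for the symbol $1$. Just before that rule is applied, load overwrites stack II with $1\cdot s$, and guess overwrites it with $1\cdot[\xi]_0^1$. Here $\xi$ is a real input that may change at every step. If the guess state is executed and $[\xi]_0^1=0^g1\cdot v$ for some stack $v$, we say that the machine *guesses* $g$.

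A *scan* state is one whose rule for $0$ moves that symbol to the other stack and remains in the same state. In an endless scan, the stack being read equals $0$ and the other stack tends to $0$.

**Lemma 2.** *There are a machine, a start state and an integer $L$ with the following properties.*

*(a) Consider an infinite run, from any configuration and with any inputs, that does not end in an endless scan. Then $s\in\mathcal F$. Moreover, there is no arithmetical $f$ such that, for all $j$, any guess made at step $j$ is at most $f(j)$.*

*(b) Let $s=s(\omega)$ and let $g$ be a witness for $\omega$. Begin in the start state with stacks $1^L\cdot u$ and $1\cdot v$. If the $i$-th execution of the guess state always guesses a number at least $g(i)$, that state is executed infinitely often. The sequence of states depends only on $s$ and the guesses.*

**Proof.** We first write a program with integer registers $n_1,\dots,n_L$. It uses increments, decrements that branch on zero, and three further instructions. GUESS adds a guessed number to $n_1$. LOAD rewinds to the first symbol of $s$. READ branches on the next symbol of $s$. A register $b$, different from $n_1$, holds a finite sequence, under a standard bijective coding in which $0$ is the empty sequence.

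1. Clear all registers except $b$. GUESS, and append $n_1$ to $b$.
2. LOAD, and READ a word $w$ with as many symbols as $b$ has terms.
3. If $\mathrm{Test}(w,b)$ holds, go to line 1. Otherwise halt.

All the calculations are primitive recursive. By [22], apart from the final jump, they need only nested loops of the form "while $n_i>0$, decrement $n_i$ and execute a body that does not modify $n_i$." Induction on the nesting depth shows that these loops terminate when entered at any instruction with any register contents.

The machine stores the registers in the *standard form*
$$\mathrm I=0^{n_1}1\,0^{n_2}1\cdots0^{n_L}1\cdot u,\qquad \mathrm{II}=1\cdot v .$$
It uses two routines. MOVE transfers symbols from I to II up to and including the first $1$. BACK transfers a $1$ from II to I, halting if the top symbol is not $1$. It then transfers zeros from II to I until it meets a $1$, which it leaves on II. In standard form BACK undoes MOVE. The instructions are implemented as follows.

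- To increment, test or decrement $n_i$, apply MOVE $i-1$ times, act on the top of I, and apply BACK $i-1$ times.
- For READ, transfer the top $1$ of II to I, pop and branch on the next symbol of II, and return the $1$ to II.
- For LOAD, use the load state, whose rule puts the popped $1$ back.
- For GUESS, use the guess state, whose rule discards the popped $1$. Then transfer zeros from II to I until a $1$ is met, and leave that $1$ on II.

All rules satisfy (4). We precede every instruction by $L$ MOVEs and then $L$ BACKs. This prefix leaves a standard form unchanged, and whenever it is completed, its result is in standard form.

The only cycles inside the implementation of an instruction are scans. Hence a run as in (a) reaches standard form, follows the program from then on, and passes through line 1 infinitely often. It reads ever longer prefixes of $s$, so $s=s(\omega)$ for some $\omega$. From the first complete pass onward, the contents of $b$ are growing prefixes of one infinite sequence, and each passes the test. That sequence is a witness, so $s\in\mathcal F$.

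Suppose the guesses were bounded by an arithmetical $f$, which we may take nondecreasing. There is a computable nondecreasing $\Gamma$ with the following property. If the registers and the guess in line 1 are at most $n$, then the number of steps to the next guess and the registers at that time are at most $\Gamma(n)$. To compute $\Gamma$, simulate the finitely many possibilities, including all words $w$. For a suitable $a_0$, the recursion
$$a_{i+1}=a_i+\Gamma\big(a_i+f(a_i)\big)$$
bounds the step number and the registers at the guess of the $i$-th complete pass. That guess is at most $f(a_i)$. The witness thus has an arithmetical bound, contrary to Lemma 1. This proves (a).

For (b), let the start state be the first state of line 1. The given stacks are in standard form with all registers zero, and by Lemma 1 every test succeeds. The tails $u$ and $v$, and the part of an input below its first $1$, are never read. ∎

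**A piecewise affine map.** A *circuit* is a finite composition of the following operations on $(z,t)=(X,Y,E,t)\in\mathbb R^4$:

- **O1:** a rational affine bijection with positive determinant;
- **O2:** $t\leftarrow\max(t,0)$;
- **O3:** $t\leftarrow t+s$ or $t\leftarrow t+\xi$.

Conjugating O2 by O1 replaces any coordinate by its maximum or minimum with a rational affine function of the other three. The sign of the determinant can be corrected by negating one of those three. A maximum followed by a minimum assigns the affine function to the coordinate. Using $t$ as workspace, a circuit can therefore perform
$$z\leftarrow z+\max\big(0,\min(\ell_1(z),\dots,\ell_j(z))\big)\,\mathbf a\tag{5}$$
for a rational vector $\mathbf a$ and rational affine functions $\ell_i$. By O3, $\ell_1$ may also be $s$ or $\xi$.

**Lemma 3.** *Let $V$ be a nonconstant rational affine function on $\mathbb R^2$, and let $\mathcal A\subset\{V\ge0\}$ be a compact convex polygon. Let $A$ be a rational affine bijection that maps $\mathcal A$ into $\{V\le0\}$ and fixes each vertex of $\mathcal A$ at which $V=0$. Then some composition of steps (5) equals $A$ on $\mathcal A$ and is the identity on $\{V\le0\}$.*

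**Proof.** Choose a rational linear function $U$ such that $(U,V)$ and $(U\circ A,V)$ are both coordinate systems, and work in the coordinates $(U,V)$. The affine function $f=U\circ A-U$ vanishes at the vertices where $V=0$. Checking vertices gives $|f|\le\Lambda V$ on $\mathcal A$ for a large integer $\Lambda$. The two steps
$$U\leftarrow U+\max\big(0,\min(f+\Lambda V,\,2\Lambda V)\big),\qquad U\leftarrow U-\Lambda\max(0,V)$$
therefore act on $\mathcal A$ as the bijection $A_1=(U\circ A,V)$. In the same way, $f_1=V-V\circ A\circ A_1^{-1}$ satisfies $0\le f_1\le\Lambda_1V$ on $A_1\mathcal A$ for some integer $\Lambda_1$. The step $V\leftarrow V-\max(0,\min(f_1,\Lambda_1V))$ completes $A$. None of the three steps moves a point with $V\le0$. ∎

Consider a configuration in state $i$, where $x$ is the stack read by that state and $y$ is the other one. We code it by
$$(X,Y)=\big(2i(x+y)+x,\ x+y\big).\tag{6}$$
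State $i$ lies in the sector $2iY\le X\le(2i+1)Y$, and different sectors meet only at the origin. The domain of the rule for $(i,a)$ is a parallelogram $\mathcal A_{i,a}$. Apart from the overwriting in the special states, the rule acts there as a rational affine bijection. By (4), this bijection is linear when $a=0$. Let $\mathcal L$ be the union of the parallelograms of all rules. It contains the origin.

We now build a circuit map $G=(G_X,G_Y)$ of the plane that performs one machine step on $\mathcal L$. Treat the states in the order $i=m,\dots,1$. Send each parallelogram to its image under the rule, reflected by $X\mapsto-X$.

When state $i$ is treated, the function $x=X-2iY$ is at most $-Y\le0$ on all lower sectors and on all points already moved. Lemma 3 thus applies first to $\mathcal A_{i,1}$ with $V=x-1/2$, and then to $\mathcal A_{i,0}$ with $V=x+Y$. The latter function vanishes on $\mathcal A_{i,0}$ only at the origin, which the rule fixes.

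For a special state, we first perform the following two steps, keeping $y=Y-x$ fixed:
$$x\leftarrow x-\max(0,x-\tfrac23),\qquad x\leftarrow x+\tfrac13\max\big(0,\min(\theta,\tfrac32x)\big),$$
where $\theta$ is $s$ or $\xi$. They carry out the overwriting and fix all points with $x\le0$. After all states have been treated, undo the reflection by negating $X$ and $t$.

Each step fixes the origin and has a Lipschitz constant independent of $s$ and $\xi$. Hence there is an integer $C\ge1$ such that $G_Y\le CY$ on
$$\mathcal K=\{(X,Y,E):\ 0\le Y\le2,\ \ 0\le X\le(2m+1)Y,\ \ 0\le E\le Y\}.$$
Let $\kappa:\mathbb R^3\to\mathcal K$ clip $Y$, then $X$, then $E$ to these ranges.

The complement of $\mathcal L$ is a finite union of sets of the form $\{\min_j\ell_j>0\}$. Summing the corresponding functions $\max(0,\min_j\ell_j)$ gives a function $\phi(X,Y)\ge0$ that vanishes exactly on $\mathcal L$. Define
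$$F_{s,\xi}(X,Y,E)=\kappa\big(G_X,\ G_Y-e,\ e\big),\qquad e=2C\big(E+\phi(X,Y)\big).\tag{7}$$
This map is computed by a circuit that uses each of $s$ and $\xi$ once. Call $z\in\mathcal K$ *valid* if $E=0$ and $(X,Y)\in\mathcal L$.

**Lemma 4.** *The map $F_{s,\xi}$ fixes $0$. On a valid point it performs one machine step and keeps $E=0$. For every invalid $z\in\mathcal K$ there is an integer $J$ such that $J$ applications of $F$, with arbitrary inputs $\xi$, send $z$ to $0$.*

**Proof.** The first two claims hold because $e=0$ at valid points. An invalid point has $Y>0$ and $\lambda=(E+\phi)/Y>0$. If its image $(X',Y',E')$ is nonzero, then $0<Y'\le CY(1-2\lambda)$. This forces $\lambda<1/2$ and
$$E'/Y'=\min(1,e/Y')\ge2\lambda .$$
So $\lambda$ at least doubles at each step until the point becomes $0$. ∎

**Realization by waterfilling.** Let $N=5$. Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^5$ onto the zero-sum subspace $\mathcal V$, and put $\mathbf d_q=\mathbf p_q-\mathbf 1$. Without masks, $\mathbf d_q$ ranges over the simplex $\Sigma=\{\mathbf d\in\mathcal V:\mathbf d\ge-\mathbf1\}$, which contains the Euclidean unit ball $\mathcal B$ of $\mathcal V$. With $\mathbf D_{qr}=\operatorname{diag}(h_{qr}(k))$, the response (1) becomes
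$$\mathbf d_q=\operatorname{Proj}_\Sigma\Big(\mathbf c_q-\sum_{r\ne q}\boldsymbol\Pi\mathbf D_{qr}\mathbf d_r\Big),\qquad \mathbf c_q=-\boldsymbol\Pi\Big(\boldsymbol\nu_q+\sum_{r\ne q}\mathbf D_{qr}\mathbf 1\Big).\tag{8}$$
Adding a constant to $\boldsymbol\nu_q$ does not change the *offset* $\mathbf c_q$. Thus every rational offset in $\mathcal V$ arises from positive rational noise levels.

Let $\mathbf u_k=\frac54\boldsymbol\Pi\mathbf e_k$. Its $k$-th entry is $1$ and its other entries are $-1/4$. For $\mathbf D=\mathbf I+\frac54(\lambda-1)\mathbf e_k\mathbf e_k^T$, the map $\boldsymbol\Pi\mathbf D$ acts on $\mathcal V$ as
$$\mathbf T_k(\lambda)\,\mathbf d=\mathbf d+(\lambda-1)\,d(k)\,\mathbf u_k .$$

**Lemma 5.** *Every rational linear map of $\mathcal V$ with positive determinant is a product of maps $\mathbf T_k(\lambda)$ with $\lambda$ rational and $|\lambda-1|\le4\varepsilon/5$.*

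**Proof.** We have $\mathbf T_k(\lambda)\mathbf T_k(\lambda')=\mathbf T_k(\lambda\lambda')$, and each positive rational is a product of rationals close to $1$. The products therefore form a group containing $\mathbf T_k(\lambda)$ for every rational $\lambda>0$.

For $i\ne j$, the maps $\mathbf T_i$ and $\mathbf T_j$ are the identity on $\{d(i)=d(j)=0\}$. On the complementary plane with basis $(\mathbf u_i,\mathbf u_j)$,
$$\mathbf T_i(\lambda)=\begin{pmatrix}\lambda&\frac{1-\lambda}4\\0&1\end{pmatrix},\qquad \mathbf T_j(\lambda)=\begin{pmatrix}1&0\\ \frac{1-\lambda}4&\lambda\end{pmatrix}.$$
Multiplication gives
$$\mathbf A:=\mathbf T_j(\tfrac35)\mathbf T_i(5)\mathbf T_j(5)=\begin{pmatrix}6&-5\\0&\frac52\end{pmatrix},\qquad \mathbf A\,\mathbf T_i(\lambda)\,\mathbf A^{-1}\,\mathbf T_i(\lambda)^{-1}=\begin{pmatrix}1&\frac{33}{20}(\lambda-1)\\0&1\end{pmatrix}.$$
Taking inverses as well, the group contains $\mathbf d\mapsto\mathbf d+c\,(4d(j)+d(i))\,\mathbf u_i$ for every rational $c$. For fixed $i$, the functionals $4d(j)+d(i)$ have common kernel $\mathbb R\mathbf u_i$, so they span the functionals that vanish on $\mathbf u_i$. The group thus contains all elementary shears in the basis $\mathbf u_1,\dots,\mathbf u_4$. These generate $SL_4(\mathbb Q)$, and $\det\mathbf T_1(\lambda)=\lambda$. ∎

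Let $(X^0,Y^0)$ code the start state with stacks $1^L\cdot\frac12$ and $1\cdot\frac12$, and put $z^0=(X^0,Y^0,-1)$. Choose a rational linear bijection $\iota:\mathbb R^4\to\mathcal V$ that sends $(0,0,0,1)$ to $\mathbf u_1$ and $\{t=0\}$ onto $\{d(1)=0\}$. Scale it on $\{t=0\}$ so that $\iota(z-z^0,0)\in\mathcal B$ for all $z\in\mathcal K$.

We construct a ring $1\to2\to\dots\to M\to1$, in which each user is interfered with by the preceding one. The successive responses of users $2,\dots,M,1$ will transform any feasible allocation of user 1 by
$$\iota(z-z^0,t)\ \longmapsto\ \iota\big(F_{s,\xi}(\kappa(z))-z^0,\ 0\big).\tag{9}$$
In the coordinates given by $\iota$, this map is a circuit. The ring multiplies its argument by a small rational $\delta>0$, runs the circuit at scale $\delta$, and divides the result by $\delta$.

Call a user with flat gain $1$ and zero offset an *inverter*. It maps $\mathbf d\in\mathcal B$ to $-\mathbf d$. A *pair* is an inverter followed by a user with gains $\mathbf D$ and offset $\mathbf c$. By (8), a pair computes $\mathbf c+\boldsymbol\Pi\mathbf D\mathbf d$ whenever this vector and $\mathbf d$ lie in $\mathcal B$. The ring consists of the following parts.

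- *Initial scaling.* Use a user with flat gain $\delta$ and zero offset, followed by an inverter.
- *O1.* Use pairs for the factors given by Lemma 5, and one more pair for the translation.
- *O2.* Use four users with flat gain $1$ and offsets $\mathbf 0,-\mathbf u_1,-\mathbf u_1,\mathbf 0$. For $\mathbf d\in\mathcal B$, put $\mathbf d'=\mathbf d+\max(0,-d(1))\mathbf u_1$. The projection of $-\mathbf u_1+\mathbf d$ onto the half-space $\{d(1)\ge-1\}$ of $\mathcal V$ is $-\mathbf u_1+\mathbf d'$. This point lies in $\Sigma$, so it is also the projection onto $\Sigma$. The four outputs are therefore $-\mathbf d$, $-\mathbf u_1+\mathbf d'$, $-\mathbf d'$ and $\mathbf d'$, as required.
- *O3 with $s$.* Use a pair with $\mathbf D=\mathbf I$ and offset $\delta s\,\mathbf u_1$. This offset is obtained by lowering one noise level, on carrier 1, by $\frac54\delta s$.
- *O3 with $\xi$.* Use a pair with $\mathbf D=\mathbf I$ and offset $\frac56\delta\,\mathbf u_1$. Its second user is also interfered with by an extra user $M+1$, on carrier 1 only, with gain $\frac54\delta$. The pair adds $\delta\xi\mathbf u_1$, where $\xi:=\frac56-d_{M+1}(1)$.
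- *Final scaling.* Use pairs with rational flat gains in $(1,1+\varepsilon]$ whose product is $1/\delta$.

The unscaled intermediate values of the circuit, including those between the factors from Lemma 5, are bounded over all feasible arguments. For small $\delta$ their scaled versions lie in $\mathcal B$. During the final scaling, the norm increases to that of the right side of (9), which also lies in $\mathcal B$. This proves (9).

The *clock* consists of users $M+1$ and $M+2$, so $Q=M+2$. They receive interference only from each other and only on carrier 1, with gains $5/6$ and $5/8$ respectively. Choose their offsets so that their responses are
$$\mathbf d_{M+1}=\big(\tfrac{11}6-\tfrac23d_{M+2}(1)\big)\mathbf u_1,\qquad \mathbf d_{M+2}=\big(\tfrac{23}{12}-\tfrac12d_{M+1}(1)\big)\mathbf u_1 .$$
Both vectors lie in $\Sigma$, since feasible entries lie in $[-1,4]$. In terms of the *readings* $\xi$ and $\xi':=2d_{M+2}(1)-3$, these updates are
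$$\xi\leftarrow\xi'/3,\qquad \xi'\leftarrow\xi .\tag{10}$$
Under any schedule both readings tend to $0$. At time $n$, each equals $3^{-i}$ times one of the two initial readings, for some $i\le n$.

The matrix $\mathbf S^{\max}$ is block triangular, with one block for the ring and one for the clock. Each row of a diagonal block has at most one nonzero entry, and that entry is at most $1+\varepsilon$. Hence $\rho(\mathbf S^{\max})\le1+\varepsilon$ for every choice of the sets $\mathcal D_q$.

*Step 1: the forest of updates.* Fix $s$, an initial allocation, and a schedule with modulus $B$. The *events* of a ring user $q$ are $(q,0)$ and $(q,n+1)$ for $n\in\mathcal T_q$. Each carries the allocation of $q$ at that time. The *parent* of $(q,n+1)$ is the latest event of the preceding ring user $r$ whose time is at most $\tau^q_r(n)$.

An event at time $n$ is superseded by time $B(n)+1$, so its children have times at most $B(B(n)+1)$. The events therefore form a finitely branching forest with $M$ roots. The time of an event of depth $j$ is at most $f(j)$, for a nondecreasing $f$ computable from $B$.

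The *label* of an event of user 1 with allocation $\mathbf d_1=\iota(z-z^0,t)$ is $\kappa(z)$. By (9), an event with label $z$ has, $M$ generations later, only descendants with labels of the form $F_{s,\xi}(z)$. Here $\xi$ is a clock reading taken before the descendant's time. All but finitely many events of user 1 have allocation $\iota(z-z^0,0)$, where $z$ is their own label.

If the labels tend to $0$, then $\mathbf d_1\to\iota(-z^0,0)$. The clock converges too, and continuity gives the convergence of users $2,\dots,M$ in turn. The limit $\mathbf p^\star$ depends only on $s$.

*Step 2: proof of (i) and (ii).* Suppose the labels do not tend to $0$. Then, for some $\eta>0$, infinitely many events have labels with $Y\ge\eta$. Call these events *large*. Since the forest is finitely branching, there is an infinite path from a root on which every event has infinitely many large descendants. Let $z_0,z_1,\dots$ be the labels along it, so that $z_{j+1}=F_{s,\xi_j}(z_j)$.

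No $z_j$ is zero or invalid. Otherwise, by Lemma 4, all sufficiently deep labels below it would be $0$, leaving only finitely many large descendants. Thus $(z_j)$ codes an infinite run of the machine.

This run does not end in an endless scan. A scan ignores $\xi$, so if the scan had begun by step $j$, every label $iM$ generations below $z_j$ would equal $z_{j+i}$. These points tend to $0$ by (6), again leaving only finitely many large descendants.

Lemma 2(a) now gives $s\in\mathcal F$. Furthermore, if a reading taken at time $n$ yields the guess $g$, then $0<[\xi]_0^1\le3^{-g}$. By the description of the readings after (10), this gives $g\le n+g_0$, where the integer $g_0$ depends only on the initial readings. A guess at step $j$ is therefore at most $f(M(j+2))+g_0$. By Lemma 2(a), $B$ is not arithmetical. Since $B$ was an arbitrary modulus, the schedule is not tame.

Consequently (2) converges to $\mathbf p^\star$ whenever the schedule is tame or $s\notin\mathcal F$. Any NE is a constant trajectory of the simultaneous algorithm, so it equals $\mathbf p^\star$. This proves (i) and (ii).

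*Step 3: proof of (iii).* Let $s=s(\omega)\in\mathcal F$, and let $g$ be a witness for $\omega$. At the uniform allocation, $z=z^0$ and $\xi=5/6$. For all nearby allocations, clipping sets $E=0$, the label of user 1 codes a configuration as in Lemma 2(b), and the initial reading $\xi=c$ lies in $(2/3,1)$.

Update one user at a time, with current measurements. Call the updates of $M+2$ and then $M+1$ a *tick*. Call the updates of $2,\dots,M,1$, in this order, a *sweep*. Perform sweeps forever, with at least one tick before each. Before the sweep that executes the $i$-th guess, add ticks until their total number $j$ is at least $g(i)$. The reading is then $3^{-j}c$, and the machine guesses $j$.

This is an admissible schedule. By Lemma 2(b), it is the same for all the nearby initial allocations, and the guess state recurs forever. In that state $Y\ge2/3$. So the trajectory does not converge to the unique NE, and hence does not converge at all.

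*Step 4: proof of (iv).* The map $\omega\mapsto s(\omega)$ is continuous and injective, and the preimage of $\mathcal F$ is the complement of $W$. Hence $\mathcal F$ is not Borel.

For rational $s$, parts (ii) and (iii) show that $s\notin\mathcal F$ exactly when (2) converges from the uniform allocation under every schedule. Convergence under a given schedule is an arithmetical property of that schedule, so this statement is $\Pi^1_1$. Finally, (3) gives $e\in\mathcal O$ if and only if $1-3^{-(e+1)}\notin\mathcal F$, which proves completeness. ∎

## B Proof of Theorem 2

Clearly (a) implies (b). A fixed point of $\mathsf{WF}\circ\mathsf{WF}$ has a periodic orbit under the simultaneous algorithm, so (b) implies (c). Assume (c). The NE $\mathbf p^\star$ is then unique. Fix a trajectory of (2).

**The case $\rho(\mathbf S^{\max})\le1$.** Write $\mathbf S=\mathbf S^{\max}$. As in [1], let $\mathscr P_q^{\rm eff}$ be the set of feasible allocations supported on $\mathcal D_q$, and let $\mathscr P^{\rm eff}$ be the product of these sets. Every response of user $q$ lies in $\mathscr P_q^{\rm eff}$, so it is also the projection onto that set.

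Let $\widehat{\mathbf D}_{qr}$ be diagonal, with entries $h_{qr}(k)$ on $\mathcal D_q\cap\mathcal D_r$ and zero elsewhere. For $\mathbf p^\star+\mathbf y\in\mathscr P^{\rm eff}$, put
$$\mathbf x=\mathsf{WF}_q(\mathbf p^\star_{-q}+\mathbf y_{-q})-\mathbf p_q^\star .\tag{11}$$
Projections onto convex sets are firmly nonexpansive, so
$$\|\mathbf x\|_2\le\Big\|\sum_{r\ne q}\widehat{\mathbf D}_{qr}\mathbf y_r\Big\|_2\le\sum_{r\ne q}\|\widehat{\mathbf D}_{qr}\mathbf y_r\|_2\le\sum_{r\ne q}S_{qr}\|\mathbf y_r\|_2,\tag{12}$$
and equality in the first inequality forces $\mathbf x=-\sum_r\widehat{\mathbf D}_{qr}\mathbf y_r$.

Let $\mathcal X_q$ be the set of limit points of $\mathbf p_q^{(n)}-\mathbf p_q^\star$, and let $w_q$ be the largest norm in $\mathcal X_q$. By compactness and the assumptions on the schedule, every $\mathbf x\in\mathcal X_q$ has the form (11) with $\mathbf y_r\in\mathcal X_r$. Hence $\mathbf w\le\mathbf S\mathbf w$. We must show that $\mathbf w=\mathbf 0$.

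Suppose not. Draw an arc $r\to q$ when $S_{qr}>0$. Choose a strongly connected component $\mathcal C$ such that $\mathbf w_{\mathcal C}\ne\mathbf0$, while $\mathbf w$ vanishes on the set $\mathcal U$ of users outside $\mathcal C$ that have a path into $\mathcal C$. Then $\mathbf w_{\mathcal C}\le\mathbf S_{\mathcal{CC}}\mathbf w_{\mathcal C}$, where $\mathbf S_{\mathcal{CC}}$ is nonzero and irreducible, with spectral radius at most $1$. Multiplying by its positive left Perron vector shows that equality holds. Irreducibility then gives $\mathbf w_{\mathcal C}>\mathbf0$.

Take $q\in\mathcal C$ and a unit vector $\mathbf v$ with $\mathbf x=w_q\mathbf v\in\mathcal X_q$. All the inequalities in (12) are then equalities. For every arc $r\to q$ within $\mathcal C$, it follows that $\|\mathbf y_r\|_2=w_r$, that $\widehat{\mathbf D}_{qr}\mathbf y_r=S_{qr}\mathbf y_r$, and that this vector is a positive multiple of $-\mathbf x$. Thus
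$$\mathbf y_r=-w_r\mathbf v\in\mathcal X_r .\tag{13}$$

Fix one such $\mathbf v$. Let $\mathcal Z$ be the set of pairs $(\mathbf p^+,\mathbf p^-)\in\mathscr P^{\rm eff}\times\mathscr P^{\rm eff}$ that satisfy the following constraints, for each sign separately:

- $\mathbf p_r^\pm=\mathbf p_r^\star$ for $r\in\mathcal U$;
- $\mathbf p_r^\pm=\mathbf p_r^\star\pm w_r\mathbf v$ whenever $r\in\mathcal C$ and $\pm w_r\mathbf v\in\mathcal X_r$.

This set is nonempty, compact and convex, and it does not contain $(\mathbf p^\star,\mathbf p^\star)$. All arcs into $\mathcal U$ come from $\mathcal U$, and all arcs into $\mathcal C$ come from $\mathcal C\cup\mathcal U$. By (11) and (13), applied to $\mathbf v$ and to $-\mathbf v$, the map
$$(\mathbf p^+,\mathbf p^-)\mapsto\big(\mathsf{WF}(\mathbf p^-),\mathsf{WF}(\mathbf p^+)\big)$$
sends $\mathcal Z$ into itself. Brouwer's theorem now gives a fixed point of $\mathsf{WF}\circ\mathsf{WF}$ other than $\mathbf p^\star$, contrary to (c).

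**The case $N=2$.** Use the coordinates $x_q=p_q(1)$. Since $p_q(2)=2-x_q$, the map $\mathsf{WF}$ becomes a continuous order-reversing map $\Phi$ of a box into itself. Let $\overline{\mathbf x}$ and $\underline{\mathbf x}$ be the componentwise upper and lower limits of the trajectory. Then $\overline{\mathbf x}\le\Phi(\underline{\mathbf x})$ and $\underline{\mathbf x}\ge\Phi(\overline{\mathbf x})$, so
$$\overline{\mathbf x}\le\Phi^2(\overline{\mathbf x}),\qquad \underline{\mathbf x}\ge\Phi^2(\underline{\mathbf x}).$$
The map $\Phi^2$ preserves order. Its iterates therefore increase from $\overline{\mathbf x}$, and decrease from $\underline{\mathbf x}$, to its only fixed point $\mathbf x^\star$. Hence $\overline{\mathbf x}\le\mathbf x^\star\le\underline{\mathbf x}$, and the trajectory converges. ∎
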